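\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\res}{\operatorname{res}}
\newcommand{\nnz}{\operatorname{nnz}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\spr}{\operatorname{sp}}
\newcommand{\new}{\mathrm{new}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Strongly Convex Quadratic Programs with $k$ Large Eigenvalues\\ and Separable Constraints in $\tilde O(n^2+nk^{\omega-1})$ Operations}
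\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a randomized algorithm that minimizes $\frac12x^\top Ax-c^\top x+\sum_i\psi_i(x_i)$ to relative accuracy $\epsilon$, where $A\succeq\lambda I$ is a dense $n\times n$ matrix and the $\psi_i$ are arbitrary closed convex functions, using
\[
\tilde O\big((n^2+nk^{\omega-1})\log1/\epsilon\big)
\]
exact arithmetic operations and calls to exact one-dimensional proximal oracles. Here $\lambda>0$ is known, $k$ is a known bound on the number of eigenvalues larger than $O(\lambda)$, $\omega$ is the matrix multiplication exponent, and $\tilde O$ hides factors polylogarithmic in $n$ and $\|A\|/\lambda$. Derezi\'nski and Yang obtained a running time of this form for linear systems, the case $\psi_i=0$. We show that it persists under box constraints, $\ell_1$ penalties and every other separable convex term, and it is near-linear for $k\le n^{0.79}$. The result extends to least squares with such terms. It also solves box-constrained linear programs with $n$ variables and $k$ equality constraints, to inverse polynomial additive error, in $\tilde O(n^2+nk^{\omega-1})$ operations.

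The algorithm halves its error in each phase. A phase rescales the coordinates, preconditions a crude low-rank part of $A$ once, and then runs variance-reduced mirror descent in a mixed $\ell_1/\ell_2$ geometry. The new scaling is read off from chords of the graphs of $\partial\psi_i$, so no barrier function is needed. We do not reach the additive term $k^\omega$ that is now known for linear systems.
\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

Many tasks in optimization, statistics and engineering amount to minimizing a convex quadratic plus a term that acts on each coordinate separately:
\begin{equation}\label{eq:f}
f(x)=\tfrac12x^\top Ax-c^\top x+\sum_{i=1}^n\psi_i(x_i),\qquad A\succeq\lambda I .
\end{equation}
With $\psi_i=0$ this is the linear system $Ax=c$. Indicator functions of intervals give box-constrained quadratic programming and nonnegative least squares. Absolute values give the Lasso and the elastic net. Conjugates of smooth losses give the duals of ridge-regularized logistic regression and of the squared-hinge support vector machine.

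There are two classical ways to solve \eqref{eq:f} to high accuracy. Interior point methods factor $n\times n$ matrices, and so spend at least $n^\omega$ operations, where $\omega$ is the matrix multiplication exponent. Accelerated first-order methods \cite{BT09} spend $\tilde O(n^2\sqrt{\|A\|/\lambda})$. Neither bound reflects a common feature of regularized problems, namely that the ill-conditioning comes from only $k\ll n$ large eigenvalues.

For linear systems this feature is now well understood. Derezi\'nski and Yang \cite{DY24} solved such systems in time $\tilde O(n^2+nk^{\omega-1})$. This is below the cost $\tilde O(n^2k^{\omega-2})$ of merely building a good low-rank preconditioner by block power iteration. Derezi\'nski and Sidford \cite{DS26} then reached $\tilde O(n^2+k^\omega)$. These results use linearity heavily. Once constraints are present, the linear system to be solved depends on an unknown set of active constraints. In fact, \eqref{eq:f} contains linear programming with $k$ equality constraints as a limiting case. We therefore ask:
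\begin{quote}
Does the speedup for linear systems with $k$ large eigenvalues survive the addition of constraints and nonsmooth penalties?
\end{quote}

Preconditioning reduces \eqref{eq:f} to problems of the same kind with a Hessian of rank $k$ plus a multiple of the identity. A good preconditioner leaves $\tilde O(1)$ such problems, but it costs a block power iteration. A cheap sketch leaves condition number about $n/k$, and hence about $\sqrt{n/k}$ such problems. For linear systems, all of them share one factorization. With constraints, each is as hard as a linear program, and their active sets can be unrelated.

\begin{table}[t]
\centering
\begin{tabular}{l|l|l|l}
Problem & Input & Operations & Result\\\hline\hline
Quadratic $+$ separable & $A\in\R^{n\times n}$ & $\tilde O(n^2+nk^{\omega-1})$ & Thm.~\ref{t:psd}\\
Least squares $+$ separable & $X\in\R^{m\times n}$ & $\tilde O(\nnz(X)+n^2+nk^{\omega-1})$ & Thm.~\ref{t:ls}\\
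Separable, $k$ equalities & $W\in\R^{k\times n}$ & $\tilde O(n^2+nk^{\omega-1})$ & Cor.~\ref{c:lp}
\end{tabular}
\caption{Our bounds, in exact arithmetic with proximal oracles. The first two rows assume at most $k$ eigenvalues of the Hessian above $O(\lambda)$, for a known lower bound $\lambda$ on its spectrum. The last row is over a box and has additive error. Logarithms of $n$, of the accuracy and of the condition number are hidden.}
\end{table}

\subsection{Main Results}

We show that the running time of \cite{DY24} holds for every problem of the form \eqref{eq:f}. Throughout, the $\psi_i$ are closed, proper and convex. They are accessed through an exact \emph{proximal oracle}, which returns $\argmin_t\{\psi_i(t)+\frac\mu2t^2-yt\}$ for given $i$, $y$ and $\mu>0$. Time means the number of exact real operations and oracle calls. We write $x^*$ for the minimizer and $\|x\|_A^2=x^\top Ax$. The notation $\tilde O$ hides factors polylogarithmic in $n$ and $\|A\|/\lambda$.

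\begin{theorem}[Quadratic programs, simplified Theorem~\ref{t:main}]\label{t:psd}
Suppose we are given $\lambda>0$, $k\ge1$, and a symmetric $A\succeq\lambda I$ with at most $k$ eigenvalues above a known constant multiple of $\lambda$. For any $x_0$ and $\epsilon\in(0,\frac12]$, with probability $0.98$ we can compute $\tilde x$ such that $f(\tilde x)-f(x^*)\le\epsilon\|x_0-x^*\|_A^2$ in time
\[
\tilde O\big((n^2+nk^{\omega-1})\log1/\epsilon\big).
\]
\end{theorem}

\begin{remark}
It is enough that the eigenvalues beyond the $k$th are $O(\lambda)$ on average. If their average is $\bar\kappa^2\lambda$, only the term $n^2$ grows, by the accelerated factor $\bar\kappa$.
\end{remark}

The bound is near-linear in the input size when $k\le n^{1/(\omega-1)}$. With the recent bound $\omega\le9/4$ \cite{Ope26,ABZ26}, this includes all $k\le n^{0.79}$. To our knowledge, no near-linear bound was known in this range, even for nonnegativity constraints.

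\paragraph{Least squares.} The same holds when the Hessian is given in factored form, where we cannot afford to compute it.

\begin{theorem}[Least squares, simplified Theorem~\ref{t:main}]\label{t:ls}
Let $X\in\R^{m\times n}$ and $\sigma\ge0$ be given, and suppose that $A=X^\top X+\sigma I$ satisfies the assumptions of Theorem~\ref{t:psd}. Then the guarantee of that theorem can be attained in time
\[
\tilde O\big((\nnz(X)+n^2+nk^{\omega-1})\log1/\epsilon\big).
\]
\end{theorem}

This covers the elastic net, and it covers the Lasso and nonnegative least squares when $X$ has full column rank. Both theorems also apply to the dual of ridge-regularized risk minimization. For a kernel matrix $K$, ridge parameter $\sigma_0$, and convex losses $\ell_i$ with $1$-Lipschitz derivatives, the dual is \eqref{eq:f} with $A=K/\sigma_0+I$, $\lambda=1$ and $\psi_i(t)=\ell_i^*(-t)-t^2/2$. The algorithm only queries $\mu>\lambda$, so a proximal oracle for $\ell_i$ suffices.

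\paragraph{Linear programs.} Equality constraints can be treated as very large eigenvalues.

\begin{corollary}\label{c:lp}
Let $g(x)=\sum_ig_i(x_i)$, with each $g_i$ convex and continuous on $[0,1]$ and given by a proximal oracle. Suppose $g$ varies by at most $1$ over $[0,1]^n$. Let $W\in\R^{k\times n}$ with $k\le n$ and $\|W\|_F\le1$, and suppose that $\mathrm{OPT}=\min\{g(x):Wx=b,\ x\in[0,1]^n\}$ is finite. For $\epsilon\in(0,1)$, with probability $0.98$ we can find $\tilde x\in[0,1]^n$ with $g(\tilde x)\le\mathrm{OPT}+\epsilon$ and $\|W\tilde x-b\|\le\epsilon$ in time $(n^2+nk^{\omega-1})\operatorname{polylog}(n/\epsilon)$.
\end{corollary}

For linear $g$ and $k=n$, this matches the exponent of the recent result \cite{LP26}. For $\omega$ close to $9/4$ and $n^{0.81}\le k\le n^{0.99}$, it is polynomially below both $n^\omega$ and the bound $\tilde O(nk+k^{2.5})$ of \cite{BLL+21}.

\paragraph{What we do not prove.} For $\psi=0$, the algorithm of \cite{DS26} has the smaller additive term $k^\omega$. We do not know whether that term is attainable for \eqref{eq:f}. Our term $nk^{\omega-1}$ comes from $\tilde O(1)$ products of an $n\times\tilde O(k)$ matrix with an $\tilde O(k)\times\tilde O(k)$ matrix. We also do not analyze rounding errors or inexact oracles.

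\subsection{Our Techniques}

After a standard reduction, we minimize $\frac12\|Bx\|^2+\sum_i\phi_i(x_i)$ with strongly convex $\phi_i$. A sketch splits $B$ into an explicit part $QU^\top$ of rank $\tilde O(k)$ and a remainder $R$. The remainder is small only on average, and its spectral norm can be $\sqrt{n/k}$. Three obstacles have to be overcome:
\begin{enumerate}
\item The low-rank part is arbitrarily ill-conditioned, and we can afford to precondition it only $\tilde O(1)$ times.
\item Between two such steps we need about $n$ iterations, so each must cost $\tilde O(n)$.
\item The remainder is too large to ignore and too expensive to write down.
\end{enumerate}

\textbf{1. Rescaling from chords.} The optimum is a pair $(x^*,y^*)$ with $y_i^*\in\partial\phi_i(x_i^*)$. We maintain a diagonal scaling in which our estimates of $x^*$ and $y^*$ have $\ell_1$ error $\tilde O(n)$. Near a given point, two proximal calls give a chord of the graph of $\partial\phi_i$, with half-width $a$, half-height $b$ and midpoint $(x,y)$. Monotonicity alone gives
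\[
b|x-x_i^*|+a|y-y_i^*|\le(x-x_i^*)(y-y_i^*)+3ab .
\]
Summed over $i$, the right side is a quantity that an online learner can keep at $O(n)$ on average. So the averaged chords provide a new scaling, valid at half the previous error. We never center, and we never restore feasibility.

\textbf{2. Sampling entries.} In the rescaled coordinates, the multipliers of the low-rank part have an $\ell_1$-bounded representation, which a sparse embedding provides. In this representation the low-rank part becomes an explicit $n\times\tilde O(k)$ matrix of norm at most $2$. Following the coordinate methods of Carmon, Jin, Sidford and Tian \cite{CJST20}, $\tilde O(n)$ sampled entries estimate its product with a vector $\Delta$ to $\ell_\infty$ error $\tilde O(\|\Delta\|_1/\sqrt n)$. This is exactly the accuracy that variance reduction needs.

\textbf{3. Coupling two geometries.} The remainder acts on Euclidean copies of the variables. Once in every $k$ iterations, on average, we apply it to a vector with $k$ sampled entries. The resulting variance is $\|R\|_F^2+k\|R\|^2$, which is just what a cheap sketch controls. This noise would be too large for the $\ell_1$ variables, so it reaches them only through Lagrange multipliers. All variables are updated in a single loop, and the costs of the two parts add instead of multiplying.

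\subsection{Background and Related Work}

\textbf{Linear systems with outliers.} The problem was posed in \cite{DY24} and developed further in \cite{DLNR25,DMY25,DS26}. See \cite[Section 2.4]{Ams+26} for a survey and open questions. From this line of work we take the idea of combining a sketch that is accurate only in Frobenius norm with stochastic updates of block size $k$. These papers treat linear systems and unconstrained regression.

\textbf{Composite optimization.} Accelerated proximal coordinate descent \cite{LLX15} solves \eqref{eq:f} in time $\tilde O(n^2\sqrt{\max_iA_{ii}/\lambda})$, which a single large eigenvalue can make arbitrarily large. Low-rank preconditioners have been combined with ADMM \cite{ZFU22} and with proximal variance reduction \cite{SFU25}. Those methods construct the preconditioner explicitly.

\textbf{Interior point and rescaling methods.} Linear programs, and problems with suitable barriers, can be solved in close to matrix multiplication time \cite{CLS21,LSZ19}. Faster bounds are known for few constraints \cite{BLL+21}. For quadratic programs whose Hessian has a given rank-$k$ factorization, \cite{GSZ23} obtains $\tilde O(nk^{(\omega+1)/2})$. These results do not exploit a full-rank flat tail. The closest in spirit is \cite{LP26}, which solves linear programs by long steps, each using one matrix inversion followed by a nonlinear fixed-point computation. We adopt this plan of one factorization per constant-factor improvement, but we cannot afford an $n\times n$ inverse. Alternating first-order steps with rescaling goes back at least to \cite{DV08,Chu15}.

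\textbf{Stochastic methods for variational inequalities.} Our inner solver combines known tools: extragradient steps \cite{Tse00,Nem04}, variance reduction for matrix games \cite{CJST19,CJST20}, and randomly refreshed anchors with batching \cite{AM22,KBS+22}. Probing a subdifferential through its resolvent at a primal--dual estimate is the basic step of projective splitting \cite{ES08}. We prove the version that we need.

\section{Preliminaries}

\paragraph{Notation and model.} We write $\|\cdot\|$ for the Euclidean and spectral norms, $M^+$ for the pseudoinverse, and $\mathbf 1_j$ for the $j$th unit vector. Eigenvalues $\lambda_i$ and singular values $\sigma_i$ are listed in decreasing order. We work in the real RAM with square roots and random sampling. We let $\omega>2$ be any constant for which $n\times n$ matrices can be multiplied in time $O(n^\omega)$. For an $a\times r$ matrix $Y$ with $a\ge r$, we can multiply $Y$ by an $r\times r$ matrix, or find $Y^+$ if $Y$ has full column rank, in time $O(ar^{\omega-1})$. From $Y^\top Y$ we can find, in time $O(r^\omega)$, a matrix $S$ such that $YS$ is an orthonormal basis for the range of $Y$ \cite{BH74,IMH82}.

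\paragraph{Proximal maps.} Let $\prox_{g}(\zeta)=\argmin_x\{g(x)+\frac12\|x-\zeta\|^2\}$. For convex $g$ this map is $1$-Lipschitz, and in one dimension it is nondecreasing. If $g$ is $\mu$-strongly convex, the map is $(1+\mu)^{-1}$-Lipschitz. For $f$ as in \eqref{eq:f}, $\psi=\sum_i\psi_i$ and $L\ge\|A\|$, we have \cite[Lemma 2.3]{BT09}
\begin{equation}\label{eq:pg}
f\big(\prox_{\psi/L}(x-(Ax-c)/L)\big)-f(x^*)\le\tfrac L2\|x-x^*\|^2 .
\end{equation}

\paragraph{Subspace embeddings.} We say that $\Phi$ \emph{embeds} a subspace if $\frac12\|x\|\le\|\Phi x\|\le\frac32\|x\|$ for all $x$ in it.

\begin{lemma}[\cite{Coh16}]\label{l:ose}
For $d\ge2$ and $\eta\in(0,\frac12)$, there is a random matrix $\Phi$ that embeds any fixed subspace of dimension at most $d$ with probability $1-\eta$. It has $O(d\log(d/\eta))$ rows. Its columns are independent, and each has $s=O(\log(d/\eta))$ nonzero entries, equal to $\pm1/\sqrt s$.
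\end{lemma}

Such a matrix always satisfies $\|\Phi x\|_1\le\sqrt s\,\|x\|_1$.

\paragraph{A mixed geometry.} For $z=(z_{\rm I},z_{\rm II})$ with $z_{\rm I}\in\R^N$, we use the following norm and its dual:
\[
\|z\|_\circ^2=\tfrac1n\|z_{\rm I}\|_1^2+\|z_{\rm II}\|^2,\qquad \|g\|_*^2=n\|g_{\rm I}\|_\infty^2+\|g_{\rm II}\|^2 .
\]
Let $q$ be the least power of two with $q\ge\max\{2,\log_2N\}$, let $p=q/(q-1)$, and set
\[
h(z)=\tfrac{2q}{n}\|z_{\rm I}\|_p^2+\tfrac12\|z_{\rm II}\|^2,\qquad V(z,z')=h(z)-h(z')-\ip{\nabla h(z')}{z-z'} .
\]
The function $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex with respect to $\|\cdot\|_p$ \cite{BCL94}, and $\|\cdot\|_p\le\|\cdot\|_1\le2\|\cdot\|_p$ on $\R^N$. Hence
\begin{equation}\label{eq:h}
V(z,z')\ge\tfrac12\|z-z'\|_\circ^2,\qquad V(z,0)=h(z)\le2q\|z\|_\circ^2 .
\end{equation}
The inverse $\nabla h^*$ of $\nabla h$ is the identity on the second block. On the first block it maps $\theta$ to $\frac n{4q}\|\theta\|_q^{2-q}(\theta_j^{q-1})_j$. So it can be evaluated in near-linear time.

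\section{Main Algorithms}\label{s:alg}

The full form of our result is the following.

\begin{theorem}[Main theorem]\label{t:main}
Let $f$ be as in \eqref{eq:f}. Suppose we are given $\lambda>0$, $1\le k\le n$ and $\bar\kappa\ge1$ such that
\[
A\succeq\lambda I\qquad\text{and}\qquad\frac1n\sum_{i>k}\lambda_i(A)\le\bar\kappa^2\lambda .
\]
If $A$ is given entrywise, then for any $x_0$ and $\epsilon\in(0,\frac12]$, with probability $0.98$ we can compute $\tilde x$ with $f(\tilde x)-f(x^*)\le\epsilon\|x_0-x^*\|_A^2$ in time
\[
\tilde O\big((n^2\bar\kappa+nk^{\omega-1})\log1/\epsilon\big).
\]
If instead $A=X^\top X+\sigma I$ is given by $X$ and $\sigma\ge0$, the same holds with additional time $\tilde O(\nnz(X)\log1/\epsilon)$.
\end{theorem}

In Section~\ref{s:reduction} we reduce this to the \emph{core problem}
\begin{equation}\label{eq:core}
\min_x\ \tfrac12\|Bx\|^2+\phi(x),\qquad\phi(x)=\sum_{i=1}^n\phi_i(x_i),
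\end{equation}
where $B\in\R^{m\times n}$, $m=\tilde O(n)$, and each $\phi_i$ is closed, proper and $1$-strongly convex. Until that section, $x^*$ denotes the minimizer of \eqref{eq:core}. We put
\[
v^*=Bx^*,\qquad y^*=-B^\top v^*\in\partial\phi(x^*),\qquad\Lambda=1+\|B\|_F^2,
\]
and $\tilde O$ hides factors polylogarithmic in $n\Lambda/\epsilon$.

\begin{theorem}[Core solver]\label{t:core}
Let $1\le k\le n$ and $\kappa\ge1$ satisfy $\sum_{i>k}\sigma_i^2(B)\le10^{-4}n\kappa^2$. Given $x_0$ and $\epsilon\in(0,1)$, Algorithm~\ref{a:core} runs in expected time $\tilde O(n^2\kappa+nk^{\omega-1})$. With probability at least $0.7$, it returns $\hat x$ such that $\|\hat x-x^*\|\le\epsilon\|x_0-x^*\|$. The same holds if we are given $B^\top B$ in place of $B$.
\end{theorem}

The initial error is estimated by $\res(x)=(\Lambda+1)\|x-\prox_{\phi/\Lambda}(x-B^\top Bx/\Lambda)\|$. The proximal gradient map in this formula fixes $x^*$ and is $\frac{\Lambda}{\Lambda+1}$-Lipschitz, so
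\begin{equation}\label{eq:res}
\|x-x^*\|\le\res(x)\le4\Lambda\|x-x^*\| .
\end{equation}
We may assume $\res(x_0)>0$.

\subsection{The State of the Algorithm}

The algorithm first computes a splitting
\begin{equation}\label{eq:split}
B=QU^\top+R,\qquad Q^\top Q=I_r,\quad r=\tilde O(k),\qquad\|R\|_F+\sqrt k\,\|R\|\le\kappa\sqrt n .
\end{equation}
The matrix $R$ is never formed. Put $\rho=\kappa\sqrt{n/k}$, so that $\rho\ge\max\{1,\|R\|\}$.

A \emph{state} consists of a scale $\delta>0$, a matrix $D=\diag(d_i)$ with $0<d_i\le1$, and vectors $\bar x,\bar y,\hat x,\hat v$. Its \emph{error} is
\[
\cE=\frac{\|D^{-1}(\bar x-x^*)\|_1+\|D(\bar y-y^*)\|_1}{\delta}+\frac{\|\hat x-x^*\|^2+\|\hat v-v^*\|^2}{\delta^2}.
\]
Each phase halves $\delta$ and keeps $\cE\le Cn$, where $C=\tilde O(1)$. Suppose we divide all vectors by $\delta$ and replace $\phi(x)$ by $\delta^{-2}\phi(\delta x)$. This preserves $B$, strong convexity and $\cE$. We therefore describe and analyze a phase with $\delta=1$.

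\subsection{One Phase}

Draw $\Phi\in\R^{r'\times(n+r)}$ from Lemma~\ref{l:ose} for dimension $r+1$, and compute
\begin{equation}\label{eq:G}
Y=\begin{pmatrix}DU\\ \rho I\end{pmatrix},\quad G=(\Phi Y)^+,\quad
\begin{pmatrix}K_1\\K_2\end{pmatrix}=YG,\quad
w_0=G\Phi\begin{pmatrix}-D(\bar y+R^\top\hat v)\\ \rho Q^\top\hat v\end{pmatrix}.
\end{equation}
The variable of the phase is $z=(z_1,\dots,z_7)$. Its $\ell_1$ block is $z_{\rm I}=(z_1,z_2,z_3)$, of dimension $N=2n+r'$, and its Euclidean block is $z_{\rm II}=(z_4,\dots,z_7)$. It encodes seven estimates:
\begin{equation}\label{eq:vars}
\begin{array}{ll@{\qquad\quad}ll}
x'=\bar x+Dz_1&\text{of }x^*,& x''=\hat x+z_4&\text{of }x^*,\\
y'=\bar y+D^{-1}z_2&\text{of }y^*,& v=\hat v+z_5&\text{of }v^*,\\
w=w_0+\kappa Gz_3&\text{of }w^*:=Q^\top v^*,& u=R^\top\hat v+\rho z_6&\text{of }u^*:=R^\top v^*,\\
&&\xi=Q^\top(\hat v-R\hat x)+\rho z_7&\text{of }\xi^*:=U^\top x^*.
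\end{array}
\end{equation}

\paragraph{Chords.} For each $i$, let
\[
\zeta_i^\pm=x_i'+d_i^2y_i'\pm2d_i,\qquad x_i^\pm=\prox_{d_i^2\phi_i}(\zeta_i^\pm),\qquad y_i^\pm=(\zeta_i^\pm-x_i^\pm)/d_i^2\in\partial\phi_i(x_i^\pm).
\]
Define $x,y,a,b\in\R^n$, as functions of $z$, by $x^\pm=x\pm a$ and $y^\pm=y\pm b$. The proximal map is nondecreasing and $1$-Lipschitz, so $a,b\ge0$. Adding and subtracting the equations $x_i^\pm+d_i^2y_i^\pm=\zeta_i^\pm$ gives
\begin{equation}\label{eq:chord}
x'-x=D^2(y-y'),\qquad a_i/d_i+d_ib_i=2,\qquad\text{and hence}\quad a_ib_i\le1 .
\end{equation}

\paragraph{The operator.} We run mirror descent on
\begin{equation}\label{eq:F}
\begin{aligned}
F(z)=\big(&D(y+Uw+u),\ \ D^{-1}(x-x'),\ \ \kappa G^\top(\xi-U^\top x'),\\
&R^\top v-u,\ \ v-Q\xi-Rx'',\ \ \rho(x''-x'),\ \ \rho(Q^\top v-w)\big).
\end{aligned}
\end{equation}
We use a random estimate $\hat F(z;\bar z)$ of $F(z)$, relative to an anchor $\bar z$. It is constructed in Section~\ref{s:sampling}.

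\paragraph{The next state.} Let $\avg$ denote the average over the points $z$ returned by mirror descent. Put
\[
\alpha_i=\frac{d_i}8+\avg a_i,\qquad\beta_i=\frac1{8d_i}+\avg(b_i+1),
\]
and define
\begin{equation}\label{eq:update}
\begin{gathered}
\delta^\new=\frac12,\qquad d_i^\new=\frac1{2\beta_i},\qquad\hat x^\new=\avg x,\qquad\hat v^\new=\avg v,\\
\bar x_i^\new=\frac{\bar x_i/(8d_i)+\avg\big((b_i+1)x_i\big)}{\beta_i},\qquad
\bar y_i^\new=\frac{d_i\bar y_i/8+\avg(a_iy_i)}{\alpha_i}.
\end{gathered}
\end{equation}

\begin{algorithm}[!ht]
\caption{Solver for the core problem.}\label{a:core}
\begin{algorithmic}[1]
\State Compute the splitting \eqref{eq:split}; \Comment{Time $\tilde O(n^2+nk^{\omega-1})$.}
\State Set $\delta=\Lambda\res(x_0)$, $D=I$, $\bar x=\hat x=x_0$, $\hat v=Bx_0$, $\bar y=-B^\top\hat v$;
\For{$J=O(\log(n\Lambda/\epsilon))$ phases}
\State Change units so that $\delta=1$, and compute \eqref{eq:G}; \Comment{Time $\tilde O(n^2+nk^{\omega-1})$.}
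\State Run Algorithm~\ref{a:md} on $F$ for $T=\tilde O(n\kappa)$ steps; \Comment{Expected time $\tilde O(n)$ per step.}
\State Update the state by \eqref{eq:update}, and restore the units;
\EndFor
\State \Return $\hat x$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[!ht]
\caption{Variance-reduced mirror descent with parameter $\gamma$.}\label{a:md}
\begin{algorithmic}[1]
\State Set $z^0=\bar z^0=0$ and $\theta^0=\bar\theta^0=0$; \Comment{Invariant: $\theta=\nabla h(z)$.}
\For{$t=0,\dots,T-1$}
\State $g^t\gets\hat F(z^t;\bar z^t)$;
\State $\theta^{t+1/2}\gets(9\gamma n\,\theta^t+\gamma\bar\theta^t-g^t)/(9\gamma n+\gamma)$, \quad $z^{t+1/2}\gets\nabla h^*(\theta^{t+1/2})$;
\State $g^{t+1/2}\gets\hat F(z^{t+1/2};\bar z^t)$;
\State $\theta^{t+1}\gets\theta^{t+1/2}-(g^{t+1/2}-g^t)/(9\gamma n)$, \quad $z^{t+1}\gets\nabla h^*(\theta^{t+1})$;
\State With probability $1/n$, set $(\bar z^{t+1},\bar\theta^{t+1})\gets(z^{t+1/2},\theta^{t+1/2})$; otherwise keep the anchor;
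\EndFor
\State \Return the points $z^{t+1/2}$ for $0\le t<T$.
\end{algorithmic}
\end{algorithm}

\section{Overview of the Analysis}

We state five lemmas, which are proved in Sections~\ref{s:split}--\ref{s:md}, and deduce Theorem~\ref{t:core} from them. Here $B$ is given explicitly. Section~\ref{s:gram} treats the case where only $B^\top B$ is given.

\subsection{Splitting and Rescaling}

\begin{lemma}[Splitting]\label{l:split}
Under the assumptions of Theorem~\ref{t:core}, in time $\tilde O(n^2+nk^{\omega-1})$ we can compute $Q$ and $U$ that satisfy \eqref{eq:split} with probability $0.9$.
\end{lemma}

The progress of a phase is measured by
\[
\Gamma(z)=\ip{x-x^*}{y-y^*}+\ip ab+\|v-v^*\|^2 .
\]

\begin{lemma}[Rescaling]\label{l:rescale}
We have $\Gamma(z)\ge0$ for all $z$. For any finite sequence of points $z$, the update \eqref{eq:update} defines a state, and its error satisfies
\[
\cE^\new\le\tfrac12\cE+12\avg\Gamma+9n .
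\]
\end{lemma}

\subsection{A Phase as Regret Minimization}

The next lemma bounds $\Gamma$ by the regret against one fixed point $z^*$. Let $s$ be the column sparsity of $\Phi$.

\begin{lemma}[Comparator]\label{l:comp}
Suppose that \eqref{eq:split} holds and $\cE\le Cn$. There is a subspace of dimension at most $r+1$, not depending on $\Phi$, with the following property. If $\Phi$ embeds it, then $\|K_1\|,\|K_2\|\le2$, and there is a point $z^*$ such that
\[
\|z^*\|_\circ^2\le\Theta:=n\Big((1+\sqrt s)C+3\sqrt{Cr'/k}\Big)^2+6Cn
\]
and $\Gamma(z)\le n+\ip{F(z)}{z-z^*}$ for all $z$.
\end{lemma}

\begin{lemma}[Sampling]\label{l:sample}
There is an unbiased estimator $\hat F(z;\bar z)$ of $F(z)$ that takes expected time $\tilde O(n)$, after $\tilde O(n^2)$ time for each new anchor $\bar z$. If \eqref{eq:split} holds and $\|K_1\|,\|K_2\|\le2$, then for an explicit $\gamma=O(\kappa\log N)$ and all $z,\bar z$,
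\begin{equation}\label{eq:lipvar}
\|F(z)-F(\bar z)\|_*\le\gamma n\|z-\bar z\|_\circ,\qquad
\E\|\hat F(z;\bar z)-F(z)\|_*^2\le\gamma^2n\|z-\bar z\|_\circ^2 .
\end{equation}
\end{lemma}

\begin{lemma}[Regret]\label{l:md}
If $\hat F$ is unbiased and \eqref{eq:lipvar} holds, then for every fixed $z^*$, Algorithm~\ref{a:md} satisfies
\[
\E\sum_{t=0}^{T-1}\ip{F(z^{t+1/2})}{z^{t+1/2}-z^*}\le10\gamma n\,h(z^*).
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{t:core}}

Put $C=500J$, and choose $J=O(\log(n\Lambda/\epsilon))$ so that $16\Lambda^4Cn\,4^{-J}\le\epsilon^2$. In each phase, draw $\Phi$ with failure probability $1/(10J)$, and take $T=\lceil20\gamma q\Theta\rceil$. Since $C$, $s$, $r'/k$ and $q$ are $\tilde O(1)$, we have $T=\tilde O(n\kappa)$. Condition on the success of Lemma~\ref{l:split}.

Let $\delta_0=\Lambda\res(x_0)$ be the initial scale. By \eqref{eq:res}, the initial error is at most
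\[
\frac{\sqrt n\,\Lambda\|x_0-x^*\|}{\delta_0}+\frac{\Lambda\|x_0-x^*\|^2}{\delta_0^2}\le\sqrt n+1\le Cn .
\]
Suppose that a phase starts with $\cE\le Cn$ and that $\Phi$ embeds the subspace of Lemma~\ref{l:comp}. The point $z^*$ is determined before Algorithm~\ref{a:md} starts. Lemmas~\ref{l:comp}--\ref{l:md} and \eqref{eq:h} then give
\[
\E[\avg\Gamma]\le n+\frac{20\gamma nq\Theta}{T}\le2n .
\]
Since $\Gamma\ge0$, Markov's inequality gives $\avg\Gamma\le20Jn$ with probability at least $1-1/(10J)$. In that case, Lemma~\ref{l:rescale} gives
\[
\cE^\new\le(250J+240J+9)n\le Cn .
\]
By a union bound, the splitting and all phases succeed with probability at least $0.7$. The final scale is $2^{-J}\delta_0$, and $\delta_0\le4\Lambda^2\|x_0-x^*\|$. Therefore
\[
\|\hat x-x^*\|^2\le Cn\,4^{-J}\delta_0^2\le\epsilon^2\|x_0-x^*\|^2 .
\]

It remains to bound the time of a phase. Forming $\Phi Y$ takes time $\tilde O(nk)$. Computing $G$ takes $\tilde O(k^\omega)$, and we abort if $\Phi Y$ is rank deficient. The product $YG$ takes $\tilde O(nk^{\omega-1})$, and $w_0$ takes $\tilde O(n^2)$. A step of Algorithm~\ref{a:md} changes the anchor with probability $1/n$, so its expected time is $\tilde O(n)$. This includes accumulating the averages in \eqref{eq:update}. The total is $\tilde O(n^2\kappa+nk^{\omega-1})$. \qed

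\section{Splitting Off the Large Singular Values}\label{s:split}

This section uses standard sketching arguments \cite{HMT11,CNW16}. Write $\|M\|_{(k)}=\|M\|_F+\sqrt k\,\|M\|$. This norm is invariant under transposition, and $\|PM\|_{(k)}\le\|P\|\|M\|_{(k)}$.

\begin{lemma}\label{l:tail}
Let $M$ be a fixed matrix of rank at most $n$, and draw $\Phi$ from Lemma~\ref{l:ose} with $d\ge k$. With probability $1-n\eta$, we have $\|\Phi M\|_{(k)}\le3\|M\|_{(k)}$.
\end{lemma}

\begin{proof}
Group the singular value decomposition as $M=\sum_jM_j$, in consecutive blocks of $k$ terms. With probability $1-n\eta$, $\Phi$ embeds the range of every $M_j$. Then $\|\Phi M\|_F\le\frac32\|M\|_F$. The row spaces of the $M_j$ are orthogonal, so
\[
\|\Phi M\|^2\le\sum_j\|\Phi M_j\|^2\le\tfrac94\sum_j\|M_j\|^2\le\tfrac94\big(\|M\|^2+\|M\|_F^2/k\big).
\]
Combining the two bounds proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:split}]
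Let $\tau=\sum_{i>k}\sigma_i^2(B)$. Let $V_0$ hold the top $\min\{2k,n\}$ right singular vectors of $B$, and put $B_0=B(I-V_0V_0^\top)$. Since $k\sigma_{2k+1}^2\le\tau$, we have $\|B_0\|_{(k)}\le2\sqrt\tau$. Both embeddings below use $\eta=1/(40n)$.

Draw $\Phi_1$ for dimension $2k$. Let $Q$ be an orthonormal basis for the range of $B\Phi_1^\top$, and put $B_1=(I-QQ^\top)B$. Suppose that $\Phi_1$ embeds the range of $V_0$, and that Lemma~\ref{l:tail} holds for $B_0^\top$. The matrix $P=((\Phi_1V_0)^+)^\top V_0^\top$ has norm at most $2$ and satisfies $V_0^\top\Phi_1^\top P=V_0^\top$. Hence
\[
B_1=(I-QQ^\top)(B-B\Phi_1^\top P)=(I-QQ^\top)(B_0-B_0\Phi_1^\top P),
\]
and so
\begin{equation}\label{eq:B1}
\|B_1\|_{(k)}\le7\|B_0\|_{(k)}\le14\sqrt\tau .
\end{equation}

Computing $Q^\top B$ would be too expensive, so we sketch again. Draw $\Phi_2$ for dimension $\max\{r,2k\}$, and set $U^\top=(\Phi_2Q)^+\Phi_2B$. Suppose that $\Phi_2$ embeds the range of $Q$, and that Lemma~\ref{l:tail} holds for $B_1$. Then $R=B_1-Q(\Phi_2Q)^+\Phi_2B_1$, and
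\[
\|R\|_{(k)}\le7\|B_1\|_{(k)}\le98\sqrt\tau\le\kappa\sqrt n .
\]
The total failure probability is at most $4n\eta=0.1$. The sparse products take time $\tilde O(n^2)$, and the dense operations take $\tilde O(nk^{\omega-1})$.
\end{proof}

\section{Rescaling from Chords}

\begin{lemma}[Chord inequality]\label{l:chord}
For every $z$ and $i$, the number $\Gamma_i=(x_i-x_i^*)(y_i-y_i^*)+a_ib_i$ satisfies
\[
(x_i-x_i^*)^2\le\Gamma_i,\qquad b_i|x_i-x_i^*|+a_i|y_i-y_i^*|\le\Gamma_i+2a_ib_i .
\]
\end{lemma}

\begin{proof}
Drop the index $i$, and write $\Delta_x=x-x^*$ and $\Delta_y=y-y^*$. The points $(x\pm a,y\pm b)$ and $(x^*,y^*)$ lie on the graph of $\partial\phi_i$. Strong convexity gives
\begin{equation}\label{eq:mono}
\Gamma_i\pm(b\Delta_x+a\Delta_y)=(\Delta_x\pm a)(\Delta_y\pm b)\ge(\Delta_x\pm a)^2 .
\end{equation}
Averaging the two inequalities proves the first claim.

They also give $\Gamma_i\ge|b\Delta_x+a\Delta_y|$, which proves the second claim when $\Delta_x\Delta_y\ge0$. Otherwise assume $\Delta_x>0>\Delta_y$, the other case being symmetric. If $\Delta_x>a$, then $(\Delta_x-a)(\Delta_y-b)<0$. If $\Delta_y<-b$, then $(\Delta_x+a)(\Delta_y+b)<0$. Both contradict \eqref{eq:mono}. So $|\Delta_x|\le a$ and $|\Delta_y|\le b$, and the left side of the second claim is at most $2ab$.
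\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:rescale}]
We have $\Gamma=\sum_i\Gamma_i+\|v-v^*\|^2\ge\|x-x^*\|^2+\|v-v^*\|^2\ge0$. By convexity,
\begin{equation}\label{eq:l2}
\|\hat x^\new-x^*\|^2+\|\hat v^\new-v^*\|^2\le\avg\Gamma .
\end{equation}
The numbers $\bar x_i^\new$ and $\bar y_i^\new$ are weighted averages, with total weights $\beta_i$ and $\alpha_i$. Apply the triangle inequality, Lemma~\ref{l:chord}, the bound $a_ib_i\le1$, and $|x_i-x_i^*|\le\frac14+\Gamma_i$. This gives
\begin{align}
\sum_i\big(\beta_i|\bar x_i^\new-x_i^*|+\alpha_i|\bar y_i^\new-y_i^*|\big)
&\le\frac\cE8+\avg\sum_i\big((b_i+1)|x_i-x_i^*|+a_i|y_i-y_i^*|\big)\notag\\
&\le\frac\cE8+2\avg\Gamma+\frac{9n}4 .\label{eq:l1}
\end{align}
Since $\beta_i\ge1$, we have $0<d_i^\new\le1$. Keeping only the cross terms of the product $\alpha_i\beta_i$ and using \eqref{eq:chord},
\[
\alpha_i\beta_i\ge\tfrac18\avg(a_i/d_i+d_ib_i)=\tfrac14 .
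\]
In $\cE^\new$, the weight of $|\bar x_i^\new-x_i^*|$ is $2/d_i^\new=4\beta_i$. The weight of $|\bar y_i^\new-y_i^*|$ is $2d_i^\new=1/\beta_i\le4\alpha_i$. The squared terms have weight $4$. Thus $\cE^\new$ is at most four times the sum of the bounds in \eqref{eq:l2} and \eqref{eq:l1}, as claimed.
\end{proof}

\section{The Comparator}

\begin{proof}[Proof of Lemma~\ref{l:comp}]
Define
\[
e=\begin{pmatrix}-DR^\top(v^*-\hat v)\\ \rho Q^\top(v^*-\hat v)\end{pmatrix},\qquad\text{so that}\quad\|e\|\le\rho\sqrt{2\cE} .
\]
Suppose that $\Phi$ embeds the span of $e$ and the columns of $Y$. Then $\Phi Y$ has full column rank, so $G\Phi Y=I$. Moreover $\|YG\|\le2\|\Phi YG\|\le2$, because $\Phi YG$ is an orthogonal projection.

\emph{The point $z^*$.} We choose $z^*$ so that every estimate in \eqref{eq:vars} is exact. This determines all blocks except $z_3^*$. We get $\|z_1^*\|_1+\|z_2^*\|_1\le\cE$ and $\|z_4^*\|^2+\|z_5^*\|^2\le\cE$. Since $\|R\|\le\rho$, we have $\|z_6^*\|\le\sqrt\cE$. Since $\xi^*=Q^\top(v^*-Rx^*)$ and $\rho\ge1$, we have $\|z_7^*\|\le2\sqrt\cE$. Thus $\|z_{\rm II}^*\|^2\le6\cE$.

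For the remaining block, $y^*=-B^\top v^*$ gives $Uw^*=-y^*-R^\top v^*$. Therefore
\[
Yw^*=\begin{pmatrix}-D(\bar y+R^\top\hat v)\\ \rho Q^\top\hat v\end{pmatrix}+\begin{pmatrix}-z_2^*\\0\end{pmatrix}+e .
\]
Multiplying by $G\Phi$ shows that $w^*=w_0+\kappa Gz_3^*$ for
\[
z_3^*=\frac1\kappa\,\Phi\left(\begin{pmatrix}-z_2^*\\0\end{pmatrix}+e\right).
\]
We bound the first term by the sparsity of $\Phi$ and the second by the embedding property:
\[
\|z_3^*\|_1\le\sqrt s\,\cE+\frac{\sqrt{r'}}\kappa\cdot\frac32\|e\|\le\sqrt s\,\cE+3\sqrt{r'n\cE/k}.
\]
Together with $\cE\le Cn$, these bounds give $\|z^*\|_\circ^2\le\Theta$.

\emph{The inequality.} For each of the seven estimates, write $\Delta$ for its error, so that $\Delta_w=w-w^*$ and so on. The outer factors in \eqref{eq:F} are the transposes of the maps in \eqref{eq:vars}. Also $y^*+Uw^*+u^*=0$ and $v^*=Q\xi^*+Rx^*$. Hence
\begin{align*}
\ip{F(z)}{z-z^*}={}&\ip{y-y^*+U\Delta_w+\Delta_u}{\Delta_{x'}}+\ip{x-x'}{\Delta_{y'}}+\ip{\Delta_\xi-U^\top\Delta_{x'}}{\Delta_w}\\
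&+\ip{R^\top\Delta_v-\Delta_u}{\Delta_{x''}}+\ip{\Delta_v-Q\Delta_\xi-R\Delta_{x''}}{\Delta_v}\\
&+\ip{\Delta_{x''}-\Delta_{x'}}{\Delta_u}+\ip{Q^\top\Delta_v-\Delta_w}{\Delta_\xi}.
\end{align*}
Twelve of the terms cancel in pairs. What remains is
\begin{align*}
\ip{F(z)}{z-z^*}&=\ip{y-y^*}{x'-x^*}+\ip{x-x'}{y'-y^*}+\|\Delta_v\|^2\\
&=\ip{y-y^*}{x-x^*}+\ip{x'-x}{y-y'}+\|\Delta_v\|^2 .
\end{align*}
By \eqref{eq:chord}, the middle term equals $\|D(y-y')\|^2\ge0$, and $\ip ab\le n$. So $\Gamma(z)\le n+\ip{F(z)}{z-z^*}$.
\end{proof}

\section{Sampling the Operator}\label{s:sampling}

We need four estimators of matrix--vector products. The first three are in the style of \cite{CJST19,CJST20}. In all of them, a zero vector, row or column contributes zero.

\begin{lemma}\label{l:est}
Let $M$ have at most $N$ rows and at most $N$ columns. After preprocessing in time linear in the size of $M$, for any vector $\Delta$ we can draw in time $\tilde O(N)$ an unbiased estimate $g$ of $M\Delta$ with any one of the following guarantees:
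\begin{enumerate}
\item[(a)] $\E\|g-M\Delta\|_\infty^2=O(\log^2N)\,\|M\|^2\|\Delta\|_1^2/N$;
\item[(b)] $\|g\|\le\|M\|\|\Delta\|_1$;
\item[(c)] $\|g\|_\infty\le\|M\|\|\Delta\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assume $\|M\|=1$, so that all rows and columns have norm at most $1$. The sampling rules do not depend on this normalization. We store prefix sums of the squared entries in each row and each column.

(a) Let $N_0\le N$ be the number of rows. Draw $j$ with probability $|\Delta_j|/\|\Delta\|_1$, and then draw $i$ with probability
\[
\pi_{ij}=\frac12\Big(\frac{M_{ij}^2}{\|M_{:,j}\|^2}+\frac1{N_0}\Big)\ge\max\Big\{\frac{M_{ij}^2}2,\ \frac{|M_{ij}|}{\sqrt N}\Big\}.
\]
The vector $\operatorname{sign}(\Delta_j)\|\Delta\|_1(M_{ij}/\pi_{ij})\mathbf 1_i$ has mean $M\Delta$. Each of its coordinates is at most $\sqrt N\|\Delta\|_1$ in absolute value and has second moment at most $2\|\Delta\|_1^2$. Let $g$ be the average of $N$ independent copies. By Bernstein's inequality and a union bound,
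\[
\Pr\Big\{\|g-M\Delta\|_\infty\ge t\|\Delta\|_1/\sqrt N\Big\}\le2N\exp\Big(-\frac{t^2}{4+4t/3}\Big).
\]
Integrating this tail gives (a).

(b) Draw $j$ as above, and return $\operatorname{sign}(\Delta_j)\|\Delta\|_1M_{:,j}$.

(c) For each row $i$, draw $j$ with probability $\pi_{ij}=\frac12(M_{ij}^2/\|M_{i,:}\|^2+\Delta_j^2/\|\Delta\|^2)$. Set $g_i=M_{ij}\Delta_j/\pi_{ij}$. The bound follows from $\pi_{ij}\ge|M_{ij}\Delta_j|/\|\Delta\|$.
\end{proof}

For the fourth estimator, draw $j_1,\dots,j_k$ independently, taking the value $j$ with probability $\Delta_j^2/\|\Delta\|^2$. Put
\[
\spr(\Delta)=\frac1k\sum_{l=1}^k\frac{\|\Delta\|^2}{\Delta_{j_l}}\,\mathbf 1_{j_l}.
\]
This vector is $k$-sparse and has mean $\Delta$. For a single sample, the image under $R$ has second moment at most $\|R\|_F^2\|\Delta\|^2$. So by \eqref{eq:split},
\begin{equation}\label{eq:sp}
k\,\E\|R\spr(\Delta)\|^2\le\big(k\|R\|^2+\|R\|_F^2\big)\|\Delta\|^2\le n\kappa^2\|\Delta\|^2 .
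\end{equation}
The same holds for $R^\top$.

\begin{proof}[Proof of Lemma~\ref{l:sample}]
Substituting \eqref{eq:vars} into \eqref{eq:F} gives $F(z)=F_0(z)+L_1z+L_2z$, where
\begin{align*}
F_0(z)&=\text{const}+\big(Dy+\rho Dz_6,\ \ D^{-1}x-z_1,\ \ 0,\ \ -\rho z_6,\ \ z_5,\ \ \rho z_4-\rho Dz_1,\ \ 0\big),\\
L_1z&=\kappa\big(K_1z_3,\ \ 0,\ \ K_2^\top z_7-K_1^\top z_1,\ \ 0,\ \ 0,\ \ 0,\ \ -K_2z_3\big),\\
L_2z&=\big(0,\ \ 0,\ \ 0,\ \ R^\top z_5,\ \ -Rz_4-\rho Qz_7,\ \ 0,\ \ \rho Q^\top z_5\big).
\end{align*}
The constant vector is computed once per phase, in time $\tilde O(n^2)$. After that, $F_0(z)$ takes time $\tilde O(n)$, including $2n$ proximal calls.

\emph{Lipschitz bound.} The numbers $x_i/d_i$ and $d_iy_i$ are $1$-Lipschitz functions of $(z_1+z_2)_i$. So every term above is Lipschitz in the Euclidean norm. Consider a term with Euclidean Lipschitz constant $\mu$. From $\|\cdot\|_\circ$ to $\|\cdot\|_*$, its constant is at most $n\mu$ if both its input and its output lie in block I. Otherwise the constant is at most $\sqrt n\mu$. Terms of the first kind have $\mu=O(\kappa)$. The others have $\mu=O(\kappa+\rho)=O(\kappa\sqrt n)$. Hence $F$ is $O(\kappa n)$-Lipschitz.

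\emph{The estimator.} For each new anchor, we compute $(L_1+L_2)\bar z$ in time $\tilde O(n^2)$. With $\Delta=z-\bar z$, we let
\[
\hat F(z;\bar z)=F_0(z)+(L_1+L_2)\bar z+g^{(1)}+g^{(2)},
\]
where $g^{(1)}$ and $g^{(2)}$ are unbiased estimates of $L_1\Delta$ and $L_2\Delta$.

For $g^{(1)}$ we use Lemma~\ref{l:est}. Part (a) is applied to $K_1\Delta_3$ and $K_1^\top\Delta_1$, part (b) to $K_2\Delta_3$, and part (c) to $K_2^\top\Delta_7$. The expected squared errors in $\|\cdot\|_*$, including the factor $\kappa$, are respectively
\[
n\cdot O(\kappa^2\log^2N)\|\Delta_{\rm I}\|_1^2/N,\qquad O(\kappa^2)\|\Delta_{\rm I}\|_1^2,\qquad n\cdot O(\kappa^2)\|\Delta_{\rm II}\|^2 .
\]
Since $N\ge n$, each of these is $O(\kappa^2\log^2N)\,n\|\Delta\|_\circ^2$.

We let $g^{(2)}=0$ with probability $1-1/k$, and otherwise
\[
g^{(2)}=k\big(0,\ \ 0,\ \ 0,\ \ R^\top\spr(\Delta_5),\ \ -R\spr(\Delta_4)-\rho Q\Delta_7,\ \ 0,\ \ \rho Q^\top\Delta_5\big).
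\]
This vector is supported on block II. By \eqref{eq:sp} and $k\rho^2=n\kappa^2$, we have $\E\|g^{(2)}\|_*^2=O(n\kappa^2)\|\Delta\|_\circ^2$. This proves \eqref{eq:lipvar}. Finally, $R=B-QU^\top$ and its transpose can be applied to a $k$-sparse vector in time $\tilde O(nk)$, and $Q$ and $Q^\top$ can be applied to any vector in that time. So $g^{(2)}$ takes expected time $\tilde O(n)$.
\end{proof}

\section{Variance-Reduced Mirror Descent}\label{s:md}

\begin{proof}[Proof of Lemma~\ref{l:md}]
Put $\nu=9\gamma n$. Fix a step $t$, and abbreviate
\[
z=z^t,\quad z'=z^{t+1/2},\quad z''=z^{t+1},\quad\bar z=\bar z^t,\quad g=g^t,\quad g'=g^{t+1/2}.
\]
With $\pi=\gamma(\nabla h(z')-\nabla h(\bar z))$, the updates read
\[
g+\pi=\nu\big(\nabla h(z)-\nabla h(z')\big),\qquad g'+\pi=\nu\big(\nabla h(z)-\nabla h(z'')\big).
\]
We apply the identity $\ip{\nabla h(p_1)-\nabla h(p_2)}{p_2-p_3}=V(p_3,p_1)-V(p_3,p_2)-V(p_2,p_1)$ three times:
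\begin{align*}
\ip{g'+\pi}{z''-z^*}&=\nu\big(V(z^*,z)-V(z^*,z'')-V(z'',z)\big),\\
\ip{g+\pi}{z'-z''}&=\nu\big(V(z'',z)-V(z'',z')-V(z',z)\big),\\
\ip{-\pi}{z'-z^*}&=\gamma\big(V(z^*,\bar z)-V(z^*,z')-V(z',\bar z)\big).
\end{align*}
The left sides sum to $\ip{g'}{z'-z^*}-\ip{g'-g}{z'-z''}$. By \eqref{eq:h}, we have $\ip{g'-g}{z'-z''}-\nu V(z'',z')\le\|g'-g\|_*^2/(2\nu)$. Therefore
\begin{equation}\label{eq:step}
\begin{aligned}
\ip{g'}{z'-z^*}\le{}&\nu\big(V(z^*,z)-V(z^*,z'')\big)+\gamma\big(V(z^*,\bar z)-V(z^*,z')\big)\\
&+\Big[\frac{\|g'-g\|_*^2}{2\nu}-\frac\nu2\|z'-z\|_\circ^2-\frac\gamma2\|z'-\bar z\|_\circ^2\Big].
\end{aligned}
\end{equation}
By \eqref{eq:lipvar} and $\|z-\bar z\|_\circ^2\le2\|z'-z\|_\circ^2+2\|z'-\bar z\|_\circ^2$,
\begin{align*}
\E\|g'-g\|_*^2&\le3\gamma^2\,\E\big[n^2\|z'-z\|_\circ^2+n\|z'-\bar z\|_\circ^2+n\|z-\bar z\|_\circ^2\big]\\
&\le9\gamma^2\,\E\big[n^2\|z'-z\|_\circ^2+n\|z'-\bar z\|_\circ^2\big].
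\end{align*}
Since $\nu=9\gamma n$, the bracket in \eqref{eq:step} has nonpositive expectation.

Given the past and $z'$, the estimate $g'$ has mean $F(z')$. The rule for changing the anchor gives
\[
\E\big[V(z^*,\bar z^t)-V(z^*,z')\big]=n\,\E\big[V(z^*,\bar z^t)-V(z^*,\bar z^{t+1})\big].
\]
So after taking expectations, both remaining terms of \eqref{eq:step} telescope. Their sum over $t$ is at most $(\nu+\gamma n)V(z^*,0)=10\gamma n\,h(z^*)$.
\end{proof}

\section{Positive Semidefinite Input}\label{s:gram}

We now prove the last sentence of Theorem~\ref{t:core}. Only $M=B^\top B$ is given. We take $B=M^{1/2}$ and simulate Algorithm~\ref{a:core} without computing $B$.

\emph{The splitting.} Draw $\Phi_1$ as in Section~\ref{s:split}. From the Gram matrix $\Phi_1M\Phi_1^\top$, find $S$ such that $Q=B\Phi_1^\top S$ is an orthonormal basis for the range of $B\Phi_1^\top$. Set
\[
U=B^\top Q=M\Phi_1^\top S .
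\]
This takes time $\tilde O(n^2+nk^{\omega-1})$. Now $R=(I-QQ^\top)B$, so \eqref{eq:split} follows from \eqref{eq:B1}. Moreover,
\[
Q^\top R=0,\qquad R^\top R=M-UU^\top .
\]

\emph{The iteration.} The only vectors that lie in the range space of $B$ are $\hat v$ and the fifth blocks of the iterates, anchors and estimates. We store each such vector $v$ as the pair $(Q^\top v,R^\top v)$. The algorithm uses these vectors in three ways.
\begin{itemize}
\item It takes linear combinations of them. This includes the mirror steps, since $\nabla h^*$ is the identity on block II.
\item It creates vectors $Q\xi$ and $Rx$, including $Bx_0=QU^\top x_0+Rx_0$. Their pairs are $(\xi,0)$ and $(0,Mx-UU^\top x)$. The latter takes time $\tilde O(nk)$ if $x$ is $k$-sparse, and $\tilde O(n^2)$ in general.
\item It multiplies them by $Q^\top$, by $R^\top$, or by $B^\top=UQ^\top+R^\top$. All of these products can be read off from the pair.
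\end{itemize}
The one exception is $R^\top\spr(\Delta_5)$ in $g^{(2)}$, which we replace by the stored vector $R^\top\Delta_5$. The estimator stays unbiased, and its second moment does not increase. So all the lemmas and time bounds remain valid. \qed

\section{Quadratic Programs and Least Squares}\label{s:reduction}

\subsection{Proof of Theorem~\ref{t:main}}

Divide $f$ by $\lambda$, so that $A\succeq I$. In this section, $x^*$ is again the minimizer of $f$.

\emph{Certifying the core solver.} Suppose we want relative error $\epsilon_0$ in a core problem, starting from $x_0$. Run Theorem~\ref{t:core} with accuracy $\epsilon_0/(16\Lambda^2)$. Accept the output $\hat x$ if $\res(\hat x)\le\epsilon_0\res(x_0)/(4\Lambda)$, and otherwise repeat with fresh randomness. By \eqref{eq:res}, a successful run is always accepted, and an accepted output has relative error at most $\epsilon_0$. So we can solve core problems without failure, in the same expected time up to a constant factor.

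\emph{The outer iteration.} If $A$ is given entrywise, let $B^\top B=A$ and $\sigma=0$. If $A=X^\top X+\sigma I$, let $B=2\Phi X$, where $\Phi$ embeds the range of $X$ with probability $0.99$. This $B$ has $\tilde O(n)$ rows, it takes time $\tilde O(\nnz(X)+n^2)$ to form, and $X^\top X\preceq B^\top B\preceq9X^\top X$. In both cases, the matrix $H=B^\top B+(\sigma+1)I$ satisfies
\[
A\preceq H\preceq10A,\qquad\text{and}\qquad\sum_{i>k}\sigma_i^2(B)\le9n\bar\kappa^2 .
\]
Consider the map
\[
\mathcal P(x)=\argmin_{x'}\Big\{\ip{Ax-c}{x'}+\tfrac12\|x'-x\|_H^2+\psi(x')\Big\}.
\]
Computing $\mathcal P(x)$ is a core problem. Its function $\phi$ equals $\psi+\frac{\sigma+1}2\|\cdot\|^2$ plus a linear term, so its proximal map is available from the oracle. The assumption of Theorem~\ref{t:core} holds with $\kappa=300\bar\kappa$.

The map $\mathcal P$ fixes $x^*$. It is the composition of $x\mapsto x-H^{-1}(Ax-c)$ with the proximal map of $\psi$ in the $H$-norm. The former is $0.9$-Lipschitz in that norm, and the latter is $1$-Lipschitz. Hence $\|\mathcal P(x)-x^*\|_H\le0.9\|x-x^*\|_H$.

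Let $x_{t+1}$ be a certified approximation of $\mathcal P(x_t)$, computed from the starting point $x_t$ with $\epsilon_0=1/(40\sqrt{\tr H})$. Since $H\succeq I$,
\[
\|x_{t+1}-\mathcal P(x_t)\|_H\le\tfrac1{40}\|x_t-\mathcal P(x_t)\|_H\le\tfrac1{20}\|x_t-x^*\|_H .
\]
So $\|x_{t+1}-x^*\|_H\le0.95\|x_t-x^*\|_H$. After $t$ steps, let $\tilde x$ be one proximal gradient step from $x_t$ with $L=1+\tr A$. By \eqref{eq:pg},
\[
f(\tilde x)-f(x^*)\le\tfrac L2\|x_t-x^*\|_H^2\le5L\,(0.95)^{2t}\,\|x_0-x^*\|_A^2 .
\]
Thus $t=O(\log(L/\epsilon))$ steps suffice. Each step needs $O(1)$ products with $A$ and $H$, and one core solve. The core solve has accuracy independent of $\epsilon$ and takes expected time $\tilde O(n^2\bar\kappa+nk^{\omega-1})$. By Markov's inequality, the total time is within a factor $100$ of its expectation with probability $0.99$. A union bound with the embedding of $X$ gives success probability $0.98$. \qed

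\medskip
Theorems~\ref{t:psd} and~\ref{t:ls} are the case $\bar\kappa=O(1)$.

\subsection{Proof of Corollary~\ref{c:lp}}

Extend each $g_i$ by $+\infty$ outside $[0,1]$, and consider
\[
f(x)=g(x)+\frac\epsilon{2n}\|x\|^2+\frac2{\epsilon^2}\|Wx-b\|^2 .
\]
Up to an additive constant, this is \eqref{eq:f} with $X=2W/\epsilon$ and $\sigma=\lambda=\epsilon/n$. All eigenvalues of $A$ beyond the $k$th equal $\lambda$, so we may take $\bar\kappa=1$. For $x_0=0$, both $\|A\|/\lambda$ and $\|x_0-x^*\|_A^2$ are at most $\operatorname{poly}(n/\epsilon)$. So Theorem~\ref{t:main} finds, in the claimed time, a point $\tilde x$ with
\[
f(\tilde x)\le\min f+\epsilon/2\le\mathrm{OPT}+\epsilon .
\]
Then $\tilde x\in[0,1]^n$ and $g(\tilde x)\le\mathrm{OPT}+\epsilon$. Since $g(\tilde x)\ge\mathrm{OPT}-1$, we also have $2\epsilon^{-2}\|W\tilde x-b\|^2\le1+\epsilon\le2$. This gives $\|W\tilde x-b\|\le\epsilon$. \qed

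\end{document}
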